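# Conditional Bayesian Quadrature under Gaussian Sampling: An Error Floor and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Bayesian quadrature (CBQ) estimates a conditional expectation from $N$ samples at each of $T$ parameter values. Its theory requires bounded domains, although it was mostly tested on Gaussian models. We determine what can be achieved over Sobolev balls when parameters and samples are drawn from a jointly Gaussian law. With fixed Matérn kernels of any order, CBQ has a worst-case error floor of $N^{-1-o(1)}$ that no increase in $T$ removes. Its worst-case $L^2$ error from $n=NT$ evaluations is at least $n^{-1/3-o(1)}$, against a minimax rate of $n^{-1/2+o(1)}$. Monte Carlo followed by kernel ridge regression has a polynomially better worst-case rate than CBQ once the smoothness in the parameter exceeds its dimension. For integrands that do not depend on the parameter, we find the minimax $L^q$ exponent whenever $T$ is a positive power of $n$. Its best value is $1/(1+(q-1)\rho^2)$, where $\rho$ is the maximal correlation of the model, and this value is reached exactly when $T\ge n^{\rho^2}$.

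## 1 Introduction

This paper asks how accurately one can compute
$$I(\theta)=\int f(x,\theta)\,\mathbb P_\theta(\mathrm dx),\qquad x\in\mathbb R^d,\quad\theta\in\mathbb R^p,$$
when $f$ is smooth and the distributions are Gaussian. The data are $n=NT$ values of $f$. They come from drawing $T$ parameters from a distribution $\mathbb Q$, and then a batch of $N$ nodes from each $\mathbb P_{\theta_t}$.

Chen et al. (2024) introduced *conditional Bayesian quadrature* (CBQ) for such data. For smoothness $s$ in $x$ and $r$ in $\theta$, they bound its $L^2$ error by $\mathcal O(N^{-s/d+\varepsilon}+T^{-1/4})$. For a close variant, Chen et al. (2025) improved this to $N^{-s/d}+T^{-r/p}$ up to logarithms. Enough smoothness then gives any polynomial rate.

Both results need bounded domains and densities bounded away from zero. None of the four experiments of Chen et al. (2024) meets these conditions. Three use Gaussian or log-normal laws, and the appendix of that paper regards the conditions as approximately satisfied because the tails are light.

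We show that Gaussian tails change both the exponents and the ranking of the methods. Our results concern worst cases over Sobolev balls, with nodes drawn from a jointly Gaussian model and with fixed Matérn kernels.

Firstly, Bayesian quadrature gives almost no weight to a node far out in the tail. This creates a bias of $N^{-1-o(1)}$ which the second stage of CBQ cannot average away.

Secondly, the $L^2(\mathbb Q)$ error of CBQ has exponent at most $1/3$ in $n$, with equality when $s\ge d$. Its Monte Carlo baseline achieves $r/(2r+p)$, and the minimax exponent is $1/2$.

Thirdly, when $f$ does not depend on $\theta$, we obtain the minimax exponent for every polynomial split of the budget between $N$ and $T$. For all $s>d/2$, it depends on the model only through one correlation coefficient.

Section 2 reviews existing methods, and Section 3 sets out the model and a pooled estimator. Section 4 states the results and Section 5 applies them to two examples. The proofs are in the supplementary material.

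## 2 Background

### 2.1 Existing Methods for Conditional Expectations

**Regression-based methods.** Given estimates $y_t$ of $I(\theta_t)$, a kernel $k_\Theta$ with Gram matrix $K_\Theta$, and numbers $D_t>0$, these methods return
$$\hat I(\theta)=k_\Theta(\theta,\theta_{1:T})\big(K_\Theta+\operatorname{diag}(D_{1:T})\big)^{-1}y_{1:T}.\tag{1}$$
This function minimises $\|u\|_{\mathcal H_\Theta}^2+\sum_t(u(\theta_t)-y_t)^2/D_t$ over the reproducing kernel Hilbert space $\mathcal H_\Theta$. *Kernelised least-squares Monte Carlo* (KLSMC) takes $y_t$ to be the batch average and $D_t=\lambda_\Theta$. Wang et al. (2024) analyse this approach for nested simulation.

**Pooled methods.** *Multi-output Bayesian quadrature* (MOBQ; Xi et al., 2018) interpolates all $n$ values at once and integrates the interpolant against $\mathbb P_\theta$. It uses a product kernel $k_{\mathcal X}k_\Theta$, or $k_{\mathcal X}$ alone if $f$ does not depend on $\theta$.

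**Other related work.** Optimal rates for parametric integration on cubes, with freely chosen nodes, are due to Heinrich and Sindambiwe (1999) and Heinrich (2023). For a single integral, Briol et al. (2017) observed that nodes drawn from the target can perform poorly. Bandoni et al. (2026) recover the rate $N^{-s/d}$ for Gaussian targets, up to logarithms, by drawing nodes from a tempered density instead.

A sample of size $N$ leaves mass of order $1/N$ unexplored. This idea goes back to Good (1953), and we claim no novelty for it. It does not by itself give a floor for a two-stage method, because $T$ batches together explore much further. KLSMC, for instance, is consistent with $N=1$.

### 2.2 Conditional Bayesian Quadrature

Let $\Pi u$ be the minimum-norm interpolant of $u$ in $\mathcal H_{\mathcal X}$ at a given set of nodes. Bayesian quadrature (BQ) estimates $\mathbb P(u)=\int u\,\mathrm d\mathbb P$ by $\mathbb P(\Pi u)$. Its posterior standard deviation is
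$$\sigma=\sup\{|\mathbb P(u-\Pi u)|:\|u\|_{\mathcal H_{\mathcal X}}\le1\}.$$
Stage 1 of CBQ computes the BQ estimate $y_t$ and variance $\sigma_t^2$ from each batch. Stage 2 applies (1) with $D_t=\lambda_\Theta+\sigma_t^2$, where $\lambda_\Theta\ge0$. The corresponding Gaussian process posterior quantifies uncertainty about $I$.

## 3 Methodology

We work with the following assumptions. Here $\gamma$ is the standard Gaussian measure on $\mathbb R^d$ and $\phi$ is its density.

- **G1** $\mathbb P_\theta$ has density $p_\theta(x)=\phi(x-A\theta)$ for a known matrix $A\in\mathbb R^{d\times p}$.
- **G2** $\mathbb Q$ is the standard Gaussian measure on $\mathbb R^p$.
- **G3** $T\ge4$, $N\ge1$ and $x_i^t=A\theta_t+z_i^t$, where all $\theta_t\sim\mathbb Q$ and $z_i^t\sim\gamma$ are independent.
- **G4** $k_{\mathcal X}$ and $k_\Theta$ are fixed Matérn kernels of smoothness $s>d/2$ and $r>p/2$. The prior means are zero and Stage 1 has no nugget.

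A Matérn kernel of smoothness $s$ has Fourier transform proportional to $(1+|M\xi|^2)^{-s}$ for an invertible matrix $M$. Its Hilbert space is the Sobolev space $H^s$, with an equivalent norm. Affine changes of $x$ and $\theta$ reduce any non-degenerate jointly Gaussian model to G1–G2. The maximal correlation $\rho$ between $x$ and $\theta$ satisfies $\rho^2=\|A\|^2/(1+\|A\|^2)$, where $\|A\|$ is the operator norm.

Let $\mathcal F$ be the unit ball of $\mathcal H_{\mathcal X}\otimes\mathcal H_\Theta$. Let $\mathcal F_0$ be the unit ball of $\mathcal H_{\mathcal X}$, regarded as a class of integrands that do not depend on $\theta$. For either class $\mathcal G$, define
$$\mathcal R_q(\hat I,\mathcal G)=\sup_{f\in\mathcal G}\mathbb E\|\hat I-I\|_{L^q(\mathbb Q)},\qquad \mathcal R_q^*(\mathcal G)=\inf_{\hat I}\mathcal R_q(\hat I,\mathcal G).$$
The infimum is over all measurable, possibly randomised, functions of the nodes and the values of $f$ there.

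**A pooled estimator.** The region explored by the whole sample is, roughly,
$$G=\{A\theta+z:\ |\theta|^2\le2\log T,\ \ |\theta|^2+|z|^2\le2\log n\}.$$
For $f\in\mathcal F_0$, let $\Pi f$ interpolate $f$ at all nodes with $t\le T/2$. Put $m_2(x)=N\sum_{t>T/2}p_{\theta_t}(x)$, and define
$$\hat I_{\rm pool}(\theta)=\mathbb P_\theta(\Pi f)+\sum_{t>T/2}\sum_{i=1}^N\Big(\frac{1_G\,(f-\Pi f)\,p_\theta}{m_2}\Big)(x_i^t),\tag{2}$$
clipped at $\pm k_{\mathcal X}(0,0)^{1/2}$. This combines a fitted control variate (Oates et al., 2017; Krieg et al., 2022) with the balance heuristic of Veach and Guibas (1995).

## 4 Theoretical Results

Our first result is a floor for CBQ. It also applies when the parameter space is bounded.

**Theorem 1.** *Suppose G1, G3 and G4 hold, and that $\mathbb Q$ has a bounded density which is bounded away from zero on some cube. For each $N$ there is a smooth, compactly supported $f_N\in\mathcal F$ with the following property. For every $T\ge N^2$ and every deterministic $\lambda_\Theta\ge0$, with probability at least $1-(4+\sqrt{2\log N})^{-1}$,*
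$$\|\hat I_{\rm CBQ}-I\|_{L^1(\mathbb Q)}\ge c_\varepsilon N^{-1-\varepsilon}\qquad\text{for all }\varepsilon>0.$$
*The constants $c_\varepsilon>0$ do not depend on $N$, $T$ or $\lambda_\Theta$.*

The integrand is a bump just beyond the typical extent of a batch. Monte Carlo compensates for rarely hitting the bump by giving each hit the weight $1/N$. We show that the BQ weight of a hit is much smaller, and that the heteroscedastic second stage cannot make up the loss.

The proof also shows that the posterior is unaware of this error. Suppose $N\to\infty$ and $T\ge(1+\lambda_\Theta)N^{2+\delta}$ for some $\delta>0$. Then, at $f_N$, the central credible intervals of any fixed level for a certain fixed linear functional of $I$ have coverage tending to zero.

In the remaining statements, $\lesssim$ hides a constant times a fixed power of $\log n$.

**Theorem 2.** *Suppose G1–G4 hold.*

*(a) The minimax risk satisfies*
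$$c(\log T)^{-r/2}\,T^{-1/2}\le\mathcal R_2^*(\mathcal F)\le\mathcal R_2(\hat I_{\rm MOBQ},\mathcal F)\le C(\log T)^{1/2}\,T^{-1/2}.$$

*(b) For every deterministic $\lambda_\Theta\ge0$ and every $\varepsilon>0$,*
$$\mathcal R_2(\hat I_{\rm CBQ},\mathcal F)\ge c_\varepsilon\big(T^{-1/2-\varepsilon}+N^{-1-\varepsilon}\big).$$
*For $\lambda_\Theta=1$, we have $\mathcal R_2(\hat I_{\rm CBQ},\mathcal F)\lesssim T^{-1/2}+N^{-\min(1,s/d)}$.*

*(c) For $\lambda_\Theta=1+Tn^{-2r/(2r+p)}$, we have $\mathcal R_2(\hat I_{\rm KLSMC},\mathcal F)\lesssim T^{-1/2}+n^{-r/(2r+p)}$.*

Since $T^{-1/2}+N^{-1}\ge n^{-1/3}$, optimising the allocation gives the following rates, up to factors $n^{o(1)}$.

| Method | Worst-case $L^2(\mathbb Q)$ error on $\mathcal F$ | Allocation |
|---|---|---|
| CBQ | at least $n^{-1/3}$, attained if $s\ge d$ | $N=n^{1/3}$ |
| KLSMC | at most $n^{-r/(2r+p)}$ | $N=1$ |
| MOBQ (minimax) | $n^{-1/2}$ | $N=1$ |

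If $r>p$, KLSMC therefore has a strictly better exponent than CBQ. If $r\ge p$, it is at least as good as CBQ at every allocation, up to $n^{o(1)}$.

We next consider integrands that do not depend on $\theta$. Every batch is then informative about every parameter value.

**Theorem 3.** *Suppose G1–G4 hold. Fix $1\le q<\infty$ and $\tau_0>0$, and suppose $\tau=\log T/\log n\ge\tau_0$. Define*
$$\kappa=\frac1{1+(q-1)\rho^2}\times\begin{cases}1,&\tau\ge\rho^2,\\[2pt]\big(\rho\sqrt\tau+\sqrt{(1-\rho^2)(1-\tau)}\big)^2,&\tau<\rho^2.\end{cases}$$
*Then*
$$c(\log n)^{-(2s+d)/4}\,n^{-\kappa}\le\mathcal R_q^*(\mathcal F_0)\le\mathcal R_q(\hat I_{\rm pool},\mathcal F_0)\lesssim n^{-\kappa}.$$
*If $s\ge d$, MOBQ satisfies the same upper bound.*

Smoothness and dimension affect only constants and logarithms. The denominator is Nelson's (1973) hypercontractivity index: Gaussian conditional expectation contracts $L^{1+(q-1)\rho^2}$ into $L^q$. It measures how much an unexplored set can contribute to $I$.

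The second factor measures how far the sample reaches. When $T<n^{\rho^2}$, the reach is limited by the most extreme parameter drawn. The same transition occurs in the two-level random energy model of Derrida (1985).

We now discuss the assumptions. The minimax lower bounds apply to every estimator, so no kernel, hyperparameter rule or change of variables avoids them. Their proofs use only the law of each pair $(\theta_t,x_i^t)$. They therefore also hold for common random numbers and for randomised quasi-Monte Carlo designs with these marginals. Theorem 1 is specific to fixed Matérn kernels and independent batches. Our comparison of CBQ with KLSMC uses both the Gaussian $\mathbb Q$ and the $L^2$ loss.

## 5 Examples

We consider two models from Chen et al. (2024). Our statements concern worst cases, so they do not contradict the errors reported there for particular integrands.

**Option pricing.** In the Black–Scholes model, the log-prices at the shock time $1$ and the maturity $2$ are jointly Gaussian with $\rho^2=1/2$. Consider payoffs in a Sobolev ball in the log-price. By Theorem 3, the minimax $L^2(\mathbb Q)$ exponent is $2/3$ when $T\ge N$. For $0<\tau<1/2$ it falls to $(1+2\sqrt{\tau(1-\tau)})/3$.

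**Health economics.** This experiment uses a jointly Gaussian model and Matérn-3/2 kernels in both stages. With hyperparameters held fixed, Theorem 2 applies with $r=(3+p)/2$. Over $\mathcal F$, KLSMC achieves exponent $2/5$ for $p=1$ and $5/14$ for $p=2$. CBQ cannot exceed $1/3$.

## 6 Conclusions

The smoothness-driven rates of conditional quadrature do not extend to Sobolev integrands under Gaussian sampling. The minimax exponents are set by the unexplored tails, and CBQ with Matérn kernels loses a further polynomial factor on $\mathcal F$ through its first-stage bias. Beating these minimax rates requires different sampling distributions or a smaller class of integrands. We have not determined the exact rate of CBQ on $\mathcal F_0$, or on $\mathcal F$ when $s<d$.

# Supplementary Material

## A Theoretical Results

### A.1 Notation and auxiliary results

Put $a=s/d$, $a'=\min(a,1)$ and $b=r/p$, so that $a,b>1/2$. We write $\|\cdot\|_m$ for the $H^m$ norm. Positive constants $c,C$ may depend on the model, the kernels, $q$ and $\tau_0$, but never on $N$, $T$ or $\lambda_\Theta$. Here $\lesssim$ hides a factor $CR^C$, where $R\ge4$ is specified below.

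In each dimension, fix a smooth even function $\zeta$ supported in the unit ball, with $0\le\zeta\le1=\zeta(0)$. We use three standard facts. The first two also hold with $(p,r)$ in place of $(d,s)$.

**(F1) Sampling inequality** (Arcangéli et al., 2007, 2009). Let $0<h\le1$, and choose a point $\xi_j$ in each cube of the grid of side $h$ in $\mathbb R^d$. For $u\in H^s$,
$$\|u\|_0^2\le C\Big(h^{2s}\|u\|_s^2+h^d\sum_ju(\xi_j)^2\Big).$$
If every $u(\xi_j)$ is zero, interpolation inequalities then give $\|u\|_\mu\le Ch^{s-\mu}\|u\|_s$ for $0\le\mu\le s$, and $\|u\|_\infty\le Ch^{s-d/2}\|u\|_s$.

**(F2) Bumps.** For $J$ disjoint balls of radius $\delta\le1$ with centres $\xi_j$,
$$\Big\|\sum_j\pm\zeta\big((\cdot-\xi_j)/\delta\big)\Big\|_s\le C\sqrt J\,\delta^{d/2-s}.$$
This follows by scaling for integer orders and by interpolation for the others.

**(F3) Empirical norms** (Rudi et al., 2015, Proposition 8, with regularisation $C\log T/T$). Let $k$ be a bounded continuous kernel on a Euclidean space, and let $\xi_{1:T}$ be i.i.d. from $\nu$. With probability at least $1-T^{-2}$, all $u\in\mathcal H_k$ satisfy
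$$\|u\|_{L^2(\nu)}^2\le\frac2T\sum_tu(\xi_t)^2+C\frac{\log T}T\|u\|_{\mathcal H_k}^2.$$

A *cell* $K$ is a cube of the grid of side $1/R$, and $K^*$ is the concentric cube of side $3/R$. The last bound in the next lemma is a local form of superconvergence (Schaback, 2018). Its proof adapts the cut-off argument of Nitsche and Schatz (1974).

**Lemma 1.** *Take at most $n$ independent random nodes whose densities sum to at least $m\ge0$ on $K^*$. With probability at least $1-ne^{-R^4}$, the following holds for interpolation at any finite set containing these nodes. For all $u$, the residual $w=u-\Pi u$ satisfies*
$$\|w\|_{L^2(K)}\lesssim\frac{\|u\|_s}{(1+m)^{a}},\qquad\|w\|_{L^\infty(K)}\lesssim\frac{\|u\|_s}{(1+m)^{a-1/2}},\qquad\|w\|_{L^2(K)}\lesssim\frac{\|u\|_{2s}}{(1+m)^{2a}}.$$

*Proof.* Since $\|w\|_s\le C\|u\|_s$, we may assume $m>R^4$. Put $h=(R^4/m)^{1/d}$. At most $n$ grid cubes of side $h$ lie inside $K^*$, and each is empty with probability at most $e^{-R^4}$. Suppose that none is empty.

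Let $0\le\chi\le1$ be a smooth cut-off, equal to $1$ on $K$ and supported in $K^*$, with derivatives of order $i$ bounded by $C_iR^i$. For $j\ge1$, the function $\chi^jw$ has a zero in every grid cube. Applying (F1) to $\chi w$ gives the first two bounds.

For the third, write $\langle u,v\rangle_{\mathcal H_{\mathcal X}}=\langle\mathcal Lu,v\rangle$. Here the right side is the $L^2$ pairing, and $\mathcal L$ is the Fourier multiplier with symbol $c(1+|M\xi|^2)^s$. Define $\mathcal L_0=\mathcal L$ and $\mathcal L_{i+1}=\chi\mathcal L_i-\mathcal L_i\chi$. By induction,
$$\chi^j\mathcal L=\sum_{i=0}^j\binom ji\mathcal L_i\chi^{j-i}.$$
In Fourier variables, $\mathcal L_i$ integrates an $i$-fold difference of the symbol, with steps $\eta_1,\dots,\eta_i$, against $\prod_l\hat\chi(\eta_l)$. This difference is at most $C(1+|\xi|)^{2s-i}\prod_l(1+|\eta_l|)^C$ in absolute value. Young's inequality therefore gives $\|\mathcal L_iv\|_{i-s}\lesssim\|v\|_s$.

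The function $\chi^{2j}w$ vanishes at all nodes, so it is $\mathcal H_{\mathcal X}$-orthogonal to $\Pi u$. Hence $\langle\chi^j\mathcal Lw,\chi^jw\rangle=\langle\mathcal Lu,\chi^{2j}w\rangle$. Put $U_j=\|\chi^jw\|_s$. By (F1), $\|\chi^jw\|_{s-i}\le Ch^{\min(i,s)}U_j$ for $j\ge1$. Thus
$$\begin{aligned}cU_j^2&\le\langle\mathcal Lu,\chi^{2j}w\rangle-\sum_{i=1}^j\binom ji\langle\mathcal L_i\chi^{j-i}w,\chi^jw\rangle\\&\lesssim U_j\Big(h^s\|u\|_{2s}+\sum_{i=1}^jh^{\min(i,s)}U_{j-i}\Big).\end{aligned}$$
Starting from $U_0\le C\|u\|_{2s}$, induction gives $U_j\lesssim h^{\min(j,s)}\|u\|_{2s}$. With $j=\lceil s\rceil$, we obtain $\|w\|_{L^2(K)}\le Ch^sU_j\lesssim h^{2s}\|u\|_{2s}$. ∎

### A.2 Stage 1 bounds

In Sections A.2–A.4 we take $R=4+\sqrt{2\log N}$, so that the factors hidden by $\lesssim$ do not depend on $T$. Consider BQ for $\gamma$ at i.i.d. nodes $z_{1:N}\sim\gamma$, with posterior variance $\sigma^2$.

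**Lemma 2.** *We have $\mathbb E\sigma^2\lesssim N^{-2a'}$. There is also a random variable $B\ge1$, depending only on $z_{2:N}$, such that $\mathbb EB^j\lesssim1$ for each fixed $j$, and*
$$|\gamma(u-\Pi u)|\le\frac BN\|u\|_{2s}\quad\text{for all }u\in H^{2s},\qquad\sigma\ge\frac{N^{-a'}}B.$$

*Proof.* Apply Lemma 1 to the nodes $z_{2:N}$ on each of the $\mathcal O(R^{2d})$ cells meeting $\{|z|\le R\}$. On each $K^*$, the density $\phi$ is within a constant factor of its maximum $\phi_K$. We may therefore take $1+m\ge cN\phi_K$. Outside these cells, use $\gamma(|z|>R)\lesssim1/N$ and $\|u-\Pi u\|_\infty\le C\|u\|_s$. Summing over cells, and using $2a>1$, gives
$$|\gamma(u-\Pi u)|\lesssim N^{-a'}\|u\|_s,\qquad|\gamma(u-\Pi u)|\lesssim N^{-1}\|u\|_{2s}.$$
The exceptional event has probability $\mathcal O(N^{-j})$ for every $j$. On it we have $\sigma\le C$ and can take $B=CN$. This proves the upper bounds.

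For the lower bound, suppose a cell $K$ contains $J$ nodes. Divide it into between $2J+1$ and $C(J+1)$ equal cubes, and put a bump in each empty one. Their sum has zero interpolant, so (F2) gives $\sigma\gtrsim(J+1)^{-a}\inf_K\phi$.

If $a\le1$, use a cell containing the origin and $J\le N$. If $a>1$, use a cell containing a point of norm $\sqrt{2\log N}$. There $\phi\asymp1/N$, and $J$ is at most one plus a binomial variable that has bounded mean and depends only on $z_{2:N}$. Enlarging $B$ completes the proof. ∎

Define $Z=1+\mathbb E\sigma^2/\sigma^2$. Lemma 2 and Jensen's inequality give
$$Z\lesssim B^2,\qquad\mathbb E\sigma^2\gtrsim N^{-2}.\tag{3}$$
The next lemma shows that, even on average, BQ recovers almost none of the integral of a distant bump.

**Lemma 3.** *Let $L\ge2$ and $R'=R+3L$. Put $g(z)=\zeta(R'(z-R'\mathbf e_1))$ and $Y=\gamma(\Pi g)$. Then, uniformly in $L$,*
$$\mathbb E\big[|Y|Z\big]\lesssim e^{-cL}\gamma(g).$$

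*Proof.* We have $Y=0$ unless a node lies in $\operatorname{supp}g$. By symmetry and (3),
$$\mathbb E\big[|Y|Z\big]\lesssim N\,\mathbb E\big[1\{z_1\in\operatorname{supp}g\}\,|Y|B^2\big].\tag{4}$$
Fix $z_1\in\operatorname{supp}g$. Let $\eta=\gamma(|z|>R+L)$, so that $\eta\lesssim N^{-1}e^{-L}$. Let $F$ be the event that all of $z_{2:N}$ have norm at most $R+L$. Then $\Pr(F^c)\le N\eta\lesssim e^{-L}$.

Choose a smooth cut-off $0\le\chi\le1$ that equals $1$ for $|z|\le R+L$ and $0$ for $|z|\ge R+L+1$, with derivatives bounded uniformly in $R$ and $L$. Put $k_1=k_{\mathcal X}(z_1,\cdot)$ and $u=\chi k_1$. The support of $\chi$ is at distance at least $L$ from $z_1$. Matérn kernels and their derivatives decay exponentially away from the diagonal, so $\|u\|_{2s}\le Ce^{-cL}$.

Let $\omega_1$ be the BQ weight of $z_1$. On $F$, the function $k_1-u$ vanishes at every other node. Since $\Pi k_1=k_1$,
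$$\omega_1k_{\mathcal X}(0,0)=\gamma\big(\Pi(k_1-u)\big)=\gamma(k_1-u)+\gamma(u-\Pi u).$$
On $F$ we also have $Y=\omega_1g(z_1)$, and so $|Y|\le\eta+CBN^{-1}e^{-cL}$.

On $F^c$, Lemma 2 gives
$$|Y|\le\gamma(g)+BN^{-1}\|g\|_{2s}\le\eta+CBN^{-1}(R')^{2s}.$$
Neither $B$ nor $F$ depends on $z_1$. By Cauchy–Schwarz, and after decreasing $c$,
$$\mathbb E\big[|Y|B^2\mid z_1\big]\lesssim N^{-1}\big(e^{-cL}+(R')^{2s}e^{-L/2}\big)\lesssim N^{-1}e^{-cL}.$$
Finally, $\phi$ varies by a bounded factor on $\operatorname{supp}g$, so $\gamma(\operatorname{supp}g)\le C\gamma(g)$. Substituting into (4) proves the claim. ∎

### A.3 Stage 2 bounds

Assume the hypotheses of Theorem 1. Since $k_{\mathcal X}$ is translation invariant, the variables $D_t=\lambda_\Theta+\sigma_t^2$ are i.i.d. and independent of $\theta_{1:T}$. Put $\bar D=\lambda_\Theta+2\mathbb E\sigma^2$, and let $Z_t$ be the value of $Z$ in batch $t$. Then
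$$\Pr(D_t\le\bar D)\ge\tfrac12,\qquad\max(1,\bar D/D_t)\le2Z_t.\tag{5}$$

Let $\Theta_0$ be a cube on which the density of $\mathbb Q$ is bounded away from zero. Fix a nonzero smooth function $0\le\psi\le1$ supported in $\Theta_0$, and set $\Lambda(u)=\int u\psi\,\mathrm d\theta$. By (1), $\Lambda(\hat I_{\rm CBQ})=\sum_tv_ty_t$, where
$$v=\big(K_\Theta+\operatorname{diag}(D_{1:T})\big)^{-1}\mu(\theta_{1:T}),\qquad\mu=\int k_\Theta(\cdot,\theta)\psi(\theta)\,\mathrm d\theta.$$
The function $\Delta=\mu-\sum_tv_tk_\Theta(\cdot,\theta_t)$ satisfies $\Delta(\theta_t)=D_tv_t$. The posterior variance of $\Lambda(I)$ is therefore
$$V=\Lambda(\Delta)=\|\Delta\|_{\mathcal H_\Theta}^2+\sum_tD_tv_t^2.\tag{6}$$
It is at most the prior variance, so $V\le C$.

**Lemma 4.** *We have $\mathbb EV\le C\big((\log T/T)^{2b}+\bar D/T\big)$. If $T\ge N^2$, then $\mathbb E\sum_t|v_t|\lesssim1$.*

*Proof.* Put $h^p=C_0\log T/T$ for a large constant $C_0$. If $h>1$, the first claim follows from $V\le C$. Otherwise, apply Chernoff's bound and (5). With probability at least $1-CT^{-2b}$, every grid cube of side $h$ inside $\Theta_0$ contains at least $cTh^p$ parameters with $D_t\le\bar D$.

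In each such cube, select from these parameters one that minimises $|\Delta|$. In each other cube, select a zero of $\psi$. Applying (F1) to $\psi\Delta$ and using (6) gives
$$V^2\le C\|\psi\Delta\|_0^2\le C\Big(h^{2r}\|\Delta\|_r^2+\frac1T\sum_{t:D_t\le\bar D}D_t^2v_t^2\Big)\le C\Big(h^{2r}+\frac{\bar D}T\Big)V.$$
This proves the first claim.

By Cauchy–Schwarz, (3), (5) and (6),
$$\Big(\mathbb E\sum_t|v_t|\Big)^2\le\mathbb EV\cdot T\,\mathbb ED_1^{-1}\lesssim1+\frac{T(\log T/T)^{2b}}{\bar D}.$$
Recall that $\bar D\gtrsim N^{-2}$. If $b\ge1$ and $T\ge N^2$, the last numerator is at most $(\log T)^2/T\lesssim N^{-2}$, and we are done. It remains to treat $b<1$ when the last fraction exceeds $1$. In this case $\log T\le CR^2$, because $2b>1$, and hence $\mathbb EV\lesssim T^{-2b}$.

Let $\delta_j=2^{-j}T^{-1/p}$ for $j\ge0$. Assign $t$ to the set $J_j$ if $j$ is the first index for which no other parameter is within $2\delta_j$ of $\theta_t$. The density of $\mathbb Q$ is bounded, so $\mathbb E|J_j|\le CT2^{-jp}$. For $u_j=\sum_{t\in J_j}\operatorname{sign}(v_t)\zeta((\cdot-\theta_t)/\delta_j)$, (F2) gives
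$$\sum_{t\in J_j}|v_t|=\Lambda(u_j)-\langle\Delta,u_j\rangle_{\mathcal H_\Theta}\le C2^{-jp}+C\sqrt{V|J_j|}\,\delta_j^{p/2-r}.$$
The expectation of the right side is $\lesssim2^{-jp}+2^{-j(p-r)}$. This is summable in $j$ because $r<p$. ∎

### A.4 Proof of Theorem 1

Take $f(x,\theta)=g(x-A\theta)\psi(\theta)$, with $g$ from Lemma 3. Then $I=\gamma(g)\psi$ and $y_t=\psi(\theta_t)Y_t$, where $Y_t$ is the value of $Y$ in batch $t$.

We must handle the dependence between $v_t$ and $Y_t$. Block inversion gives $v_1=X/(D_1+X')$, where $X'\ge0$, and both $X$ and $X'$ depend only on $\theta_{1:T}$ and $D_{2:T}$. The variable $\bar v=|X|/(\bar D+X')$ is therefore independent of $z^1_{1:N}$.

By (5), $|v_1|\le2Z_1\bar v$. Also $\bar v\le|v_1|$ whenever $D_1\le\bar D$, so $\mathbb E\bar v\le2\mathbb E|v_1|$. Exchangeability and Lemmas 3 and 4 now give
$$\mathbb E|\Lambda(\hat I_{\rm CBQ})|\le2T\,\mathbb E\bar v\;\mathbb E\big[|Y|Z\big]\le CR^Ce^{-cL}\Lambda(I).$$
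Choose $L=C_1\log R$, with $C_1$ so large that $L\ge2$ and the right side is at most $\Lambda(I)/(2R)$. By Markov's inequality, with probability at least $1-1/R$,
$$C\|\hat I_{\rm CBQ}-I\|_{L^1(\mathbb Q)}\ge|\Lambda(\hat I_{\rm CBQ}-I)|\ge\tfrac12\Lambda(I)\ge cN^{-1}e^{-CR\log R}.\tag{7}$$
The last step uses $\gamma(g)\ge c(R')^{-d}e^{-(R')^2/2}$.

We have $\|f\|_{\mathcal H_{\mathcal X}\otimes\mathcal H_\Theta}\le C\|f\|_{H^{s+r}(\mathbb R^{d+p})}\lesssim1$. Let $f_N$ be $f$ divided by its tensor product norm. CBQ is linear in $f$ and $R\log R=o(\log N)$, so the theorem follows. ∎

For the coverage statement, Lemma 4 gives $\mathbb EV\le C(1+\lambda_\Theta)/T\le CN^{-2-\delta}$. By (7), the error in $\Lambda(I)$ at $f_N$, divided by $\sqrt V$, tends to infinity in probability.

### A.5 Proof of Theorem 2

From now on, $R=4+\sqrt{2\log n}$. Write $\ell_j=\sqrt{2\log j}$, and let $\bar\Phi$ be the standard normal tail function. The bound $\bar\Phi(y)\le e^{-y^2/2}/(y\sqrt{2\pi})$ gives $j\bar\Phi(\ell_j)\le1/4$ for $j\ge4$.

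Both minimax lower bounds use the following observation. Suppose $f\in\mathcal G$ vanishes at all nodes with probability at least $1/2$. On that event, $f$ and $-f$ produce the same data, so the triangle inequality gives
$$\mathcal R_q^*(\mathcal G)\ge\tfrac12\|I\|_{L^q(\mathbb Q)}.\tag{8}$$

For the upper bounds, note that each $f\in\mathcal F$ satisfies
$$\sup_\theta\|f(\cdot,\theta)\|_{\mathcal H_{\mathcal X}}\le C,\qquad\|I\|_{\mathcal H_\Theta}\le C.\tag{9}$$
The first bound follows from the reproducing property. For the second, each $\theta$-derivative of $p_\theta$ has an $L^2(\mathbb R^d)$ norm that is independent of $\theta$. By Leibniz's rule, $f\mapsto I$ is bounded from $H^m(\mathbb R^p;L^2(\mathbb R^d))$ to $H^m(\mathbb R^p)$ for integers $m\ge0$. Interpolation extends this to $m=r$.

**(a)** Let $\theta_0=(\ell_T+1/\ell_T)\mathbf e_1$ and
$$f(x,\theta)=c\,\ell_T^{p/2-r}\,\zeta\big(\ell_T(\theta-\theta_0)\big)\,\zeta(x-A\theta_0).$$
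By (F2), $f\in\mathcal F$ for small $c$. With probability at least $3/4$, no parameter has first coordinate above $\ell_T$, and then all data are zero. The density of $\mathbb Q$ is at least $c/T$ within distance $1/\ell_T$ of $\theta_0$. Hence $\|I\|_{L^2(\mathbb Q)}\ge c\ell_T^{-r}T^{-1/2}$, and (8) gives the lower bound.

The MOBQ residual has norm at most $1$ in $\mathcal H_{\mathcal X}\otimes\mathcal H_\Theta$, so it is bounded. It also vanishes at the i.i.d. points $(x_1^t,\theta_t)$. Jensen's inequality and (F3) give the upper bound.

**(b)** The term in $T$ of the lower bound follows from (a). The term in $N$ follows from Theorem 1 if $T\ge N^2$, and from (a) otherwise.

For $\lambda_\Theta=1$ we have $1\le D_t\le C$, and (9) gives $|y_t-I(\theta_t)|\le C\sigma_t$. Compare the objective minimised by (1) with its value at $I$. The error $u=\hat I_{\rm CBQ}-I$ then satisfies
$$\|u\|_{\mathcal H_\Theta}^2+\sum_tu(\theta_t)^2\le C\Big(1+\sum_t\sigma_t^2\Big)\le CT.$$
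Apply (F3), using the bound $CT$ on its exceptional event. This gives $\mathbb E\|u\|_{L^2(\mathbb Q)}^2\le C\log T\,(T^{-1}+\mathbb E\sigma^2)$, and Lemma 2 completes the proof.

**(c)** We follow the effective dimension argument of Caponnetto and De Vito (2007). Put $\lambda=\lambda_\Theta/T$ and $u=\hat I_{\rm KLSMC}-I$. Let $\Sigma$ and $\hat\Sigma$ be the uncentred covariance operators on $\mathcal H_\Theta$ of $\mathbb Q$ and of the empirical measure of $\theta_{1:T}$.

Given $\theta_{1:T}$, the errors $\epsilon_t=y_t-I(\theta_t)$ are independent and centred, with variances at most $C/N$. Moreover,
$$(\hat\Sigma+\lambda)u=-\lambda I+\frac1T\sum_t\epsilon_tk_\Theta(\cdot,\theta_t).$$
It follows that
$$\mathbb E\Big[\frac1T\sum_tu(\theta_t)^2+\lambda\|u\|_{\mathcal H_\Theta}^2\Big]\le C\lambda+\frac Cn\,\mathbb E\operatorname{tr}\big[\hat\Sigma(\hat\Sigma+\lambda)^{-1}\big].\tag{10}$$
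By concavity, the expected trace is at most
$$\operatorname{tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big]=\int\sup_{w\ne0}\frac{w(\theta)^2}{\|w\|_{L^2(\mathbb Q)}^2+\lambda\|w\|_{\mathcal H_\Theta}^2}\,\mathbb Q(\mathrm d\theta).$$
Let $O_\theta$ be the unit ball around $\theta$, and let $\pi(\theta)$ be the minimum of the density of $\mathbb Q$ on it. The Gagliardo–Nirenberg inequality gives $w(\theta)^2\le C\|w\|_{L^2(O_\theta)}^{2-1/b}\|w\|_r^{1/b}$. The supremum is therefore at most $C\lambda^{-1/(2b)}\pi(\theta)^{1/(2b)-1}$. The last factor is $\mathbb Q$-integrable, so the trace is at most $C\lambda^{-1/(2b)}$.

Since $\lambda\ge n^{-2b/(2b+1)}$, the right side of (10) is at most $C\lambda$. Since $\lambda\ge1/T$ and the $y_t$ are bounded, we always have $\|u\|_{\mathcal H_\Theta}^2\le CT$. Now (F3) gives $\mathbb E\|u\|_{L^2(\mathbb Q)}^2\le C\lambda\log T$. ∎

### A.6 Proof of Theorem 3

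Define
$$W(x)=\tfrac12x^\top(\mathrm{Id}+qAA^\top)^{-1}x,\qquad S(x)=\log n-\tfrac12\min_{|\theta|\le\ell_T}\big(|\theta|^2+|x-A\theta|^2\big).$$
Then $G=\{S\ge0\}$ is compact and convex, and lies in a ball of radius $CR$. On such balls, $S$ and $W$ are $CR$-Lipschitz. A Gaussian integral gives
$$\|\theta\mapsto p_\theta(x)\|_{L^q(\mathbb Q)}=c\,e^{-W(x)}.\tag{11}$$

**Lemma 5.** *For all $x$, we have $W(x)+\max(S(x),0)\ge\kappa\log n$.*

*Proof.* For a unit vector $u$, define angles in $[0,\pi/2]$ by $\tan\beta=|A^\top u|$ and $\sin\beta_0=\sqrt\tau$. The support function of $G$ is
$$h_G(u)=\max_{0\le y\le\ell_T}\Big(y\tan\beta+\sqrt{\ell_n^2-y^2}\Big)=\ell_n\frac{\cos((\beta-\beta_0)_+)}{\cos\beta}.$$
The ellipsoid $\{W\le\kappa\log n\}$ has support function $\ell_n\sqrt{\kappa(1+(q-1)\sin^2\beta)}/\cos\beta$. The ratio
$$\frac{\cos^2((\beta-\beta_0)_+)}{1+(q-1)\sin^2\beta}$$
is non-increasing in $\beta$. It equals $\kappa$ at the largest possible angle, where $\sin\beta=\rho$. The ellipsoid is therefore contained in $G$, which proves the claim outside $G$ and on its boundary.

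Completing the square shows that $\log n-S(x)$ is $\frac12x^\top(\mathrm{Id}+AA^\top)^{-1}x$ plus a convex function. That function is a squared distance, in a quadratic norm, from a linear image of $x$ to the ball $\{|\theta|\le\ell_T\}$. Since $q\ge1$, the sum $S+W$ is concave. Its minimum over $G$ is thus attained on the boundary. ∎

**Lower bound.** Let $u$ be a leading left singular vector of $A$, and put $\alpha=\|A\|$ and $h=h_G(u)$. The two support functions above agree at $u$, so $W(hu)=\kappa\log n$. For each node we can write $\langle u,x_i^t\rangle=\alpha\xi+\xi'$. Here $\xi$ and $\xi'$ are independent standard normals, and $\xi$ depends only on $\theta_t$.

If $\tau\ge\rho^2$, then $h=\ell_n\sqrt{1+\alpha^2}$. Each node satisfies $\langle u,x_i^t\rangle>h$ with probability $\bar\Phi(\ell_n)$.

If $\tau<\rho^2$, then $h=\alpha\ell_T+\ell_N$ and $\ell_T\le\alpha\ell_N$. In this case, $\xi\le\ell_T$ and $\alpha\xi+\xi'>h$ together imply
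$$\ell_T(\xi-\ell_T)+\ell_N(\xi'-\ell_N)>(\alpha\ell_N-\ell_T)(\ell_T-\xi)\ge0.$$
The left side is positive with probability $\bar\Phi(\ell_n)$, because $\ell_T^2+\ell_N^2=\ell_n^2$.

In either case, the half-space $\{\langle u,x\rangle>h\}$ contains a node with probability at most $T\bar\Phi(\ell_T)+n\bar\Phi(\ell_n)\le1/2$. Let $x_0=(h+1/R)u$ and $f(x)=cR^{d/2-s}\zeta(R(x-x_0))$. This function lies in $\mathcal F_0$ and vanishes outside the half-space.

Since $\zeta$ is even and $\phi(z+y)+\phi(z-y)\ge2\phi(z)e^{-|y|^2/2}$, we have $I(\theta)\ge cR^{-s-d/2}p_\theta(x_0)$. Also $W(x_0)\le\kappa\log n+C$. Equations (8) and (11) give the lower bound.

**Upper bound.** The estimator and $I$ are bounded, so we may assume that $n$ is large. Since $\kappa\le1$, we may also discard events of probability $\mathcal O(1/n)$. Put $m_1(x)=N\sum_{t\le T/2}p_{\theta_t}(x)$.

*Step 1: the density of nodes.* Let $\ell'=\ell_T-C_2(\log R)/R$. We have $\ell_T\ge cR$ because $\tau\ge\tau_0$. For a large constant $C_2$, every cell $K'\subset\mathbb R^p$ meeting $\{|\theta|\le\ell'\}$ therefore satisfies
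$$T\mathbb Q(K')\ge cR^{-p}e^{(\ell_T^2-\ell'^2)/2}\ge R^4.$$
By Chernoff's bound, we may assume that each such cell contains at least $T\mathbb Q(K')/6$ parameters from each half of the sample.

For $|x|\le CR$, the minimiser in the definition of $S(x)$ is within $\mathcal O((\log R)/R)$ of one of these cells. Moving $\theta$ by this distance changes $|\theta|^2+|x-A\theta|^2$ by $\mathcal O(\log R)$. Keeping only the parameters in that cell gives
$$m_1(x)\gtrsim e^{S(x)},\qquad m_2(x)\gtrsim e^{S(x)}.\tag{12}$$

*Step 2: interpolation.* Let $w=f-\Pi f$. For each of the $\mathcal O(R^{2d})$ cells $K$ meeting $G$, choose $x_K\in K\cap G$ and put $m_K=e^{S(x_K)}\ge1$. Apply Lemma 1 conditionally on the parameters. By (12), we may assume that on all these cells
$$\|w\|_{L^2(K)}\lesssim m_K^{-a},\qquad\|w\|_{L^\infty(K)}\lesssim m_K^{1/2-a}.\tag{13}$$

Let $\bar p_K(\theta)=\sup_Kp_\theta$. The function $\log p_\theta(x)+|x-x_K|^2/2$ is affine in $x$. Hence $\bar p_K(\theta)$ is at most $C$ times the sum of $p_\theta$ over the vertices of $K$. By (11) and Lemma 5,
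$$\|\bar p_K\|_{L^q(\mathbb Q)}/m_K\le Ce^{-W(x_K)-S(x_K)}\le Cn^{-\kappa}.\tag{14}$$

*Step 3: the error.* Clipping cannot increase the error. Before clipping, the error of (2) is
$$-\int_{G^c}wp_\theta\,\mathrm dx+\sum_KE_K(\theta).$$
Here $E_K(\theta)$ is the contribution of the nodes in $K$ to the sum in (2), minus $\int_{K\cap G}wp_\theta\,\mathrm dx$. Since $|w|\le C$, Minkowski's inequality, (11) and Lemma 5 bound the $L^q(\mathbb Q)$ norm of the first term by
$$C\int_{\{W\ge\kappa\log n\}}e^{-W}\,\mathrm dx\lesssim n^{-\kappa}.$$

Condition on the parameters and on the first half of the nodes. The densities of the remaining nodes sum to $m_2$, so $E_K(\theta)$ is a centred sum of independent terms. By (12) and (13), both the size of each term and the standard deviation of the sum are $\lesssim\bar p_K(\theta)m_K^{-a-1/2}$. Bernstein's inequality gives the same bound for $(\mathbb E|E_K(\theta)|^q)^{1/q}$.

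Since $a+1/2>1$, Fubini's theorem and (14) yield $\mathbb E\|E_K\|_{L^q(\mathbb Q)}\lesssim n^{-\kappa}$. Summing over cells proves the bound for $\hat I_{\rm pool}$.

Finally, (13) also holds for the MOBQ residual, because Lemma 1 allows additional nodes. The error of MOBQ on $K$ is then $\lesssim\bar p_K(\theta)m_K^{-a}$. If $a\ge1$, then (14) and the same estimate on $G^c$ give the stated bound for MOBQ. ∎
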